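\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\trn}{\mathrm{tr}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\hrho}{\widehat\rho}
\DeclareMathOperator*{\avg}{avg}

\title{Minimax Tomography with Periodic Clifford\\ Measurements: A Short Proof from Third Moments}
\author{Claude}
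\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zhao recently proved that two periodic layers of random Clifford blocks attain the minimax trace norm rate of nonadaptive single copy tomography over every class with polynomial spectral decay, using one estimator for all the classes.
We give a short, self contained proof of this theorem and of the statewise oracle inequalities behind it, for the same estimators and under a weaker block size condition.
The original proof uses the four copy Clifford commutant, a gluing theorem for unitary designs, a Bai--Yin type theorem for heavy tailed vectors, and a Grassmann packing. Ours uses none of these.
The main step shows that a bounded third projector moment already gives covariance concentration with no logarithmic loss. A resolvent potential controls all but a few observations, and a polynomial identity for the top eigenvector controls the rest.
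The lower bound follows from one explicit prior and one entropy inequality.
Beyond textbook facts, we assume only that the Clifford group is a unitary $3$-design.
\end{abstract}

\section{Introduction}
Tomography estimates the density matrix of an $n$ qubit system, of dimension $d=2^n$, from $T$ copies. If the copies are measured one at a time with settings fixed in advance, the best trace norm error for states of rank $r$ has order $\min\{1,r\sqrt{d/T}\}$ \cite{Haah,LoweNayak,Guta}. Haar random bases attain this order but require deep circuits. Cho and Kim \cite{ChoKim} showed that two staggered layers of small Clifford blocks lose at most a factor $\ln d$ in the number of copies. Later work on this ensemble reduces the number of distinct settings, with logarithmic factors remaining for general rank \cite{ChoOhKim,ChoKimBoot}.

Zhao \cite[Theorem~3]{Zhao} removed the logarithm and found the minimax rate over classes with polynomial spectral decay. The upper bound in that paper comes from the covariance theorem of Abdalla and Zhivotovskiy \cite{AZ}, a dimension free counterpart of a theorem of Tikhomirov \cite{Tikhomirov}. That theorem requires more than four moments of the observed vector, whereas a third projector moment supplies only four. Zhao therefore bounds the fourth projector moment of the circuit, by inverting the Gram matrix of the 30 operators that span the four copy Clifford commutant. Covariance conditioning is taken from the gluing theorem of \cite{SHH}. The lower bound applies Fano's inequality to the Grassmann packing of \cite{Flammia}.

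We prove the same theorem without these four ingredients. The new step is Proposition~\ref{prop:cov}, which obtains the optimal covariance bound directly from the third projector moment. We add the observations one at a time to a resolvent potential and set aside those that would come too close to its barrier. On average only $O(d^2/T)$ are set aside. We then show that no set of so few observations can have a large sum, however it is chosen. Since three copies suffice, the Clifford gates can be treated as Haar gates, and the circuit estimate reduces to the row sums of a $6\times6$ matrix.

Several of the ideas have earlier sources. The potential is the barrier of Batson, Spielman, and Srivastava \cite{BSS} in the regularized form of Allen-Zhu, Liao, and Orecchia \cite{ALO}; Srivastava and Vershynin \cite{SV} brought barriers to covariance estimation. Treating exceptional observations through the norms of small submatrices goes back to Bourgain \cite{Bourgain} and Adamczak et al.\ \cite{ALPT}. The closest result to our Lemma~\ref{lem:subset} is \cite[Theorem~2.1]{GLPT}. It gives nearly the same bound when the observed vectors themselves have six moments, which our hypothesis does not provide.

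From \cite{Zhao} we keep the deterministic reduction to covariance error, the summation of Gram matrices around the ring, and the chi square calculation with a hidden rank two component. Chi square bounds for single copy tomography appear earlier in \cite{LoweNayak}. Replacing a packing by a continuous prior and an entropy inequality is a standard device \cite{Zhang,CGZ}.

Section~\ref{sec:model} fixes the experiment and Section~\ref{sec:main} states the results. Sections~\ref{sec:upper}, \ref{sec:circuit}, and~\ref{sec:lower} contain the upper bound, the circuit estimates, and the lower bound. Section~\ref{sec:discussion} comments on scope. No result of \cite{Zhao} is assumed.

\section{Experiment and State Classes}
\label{sec:model}

\subsection{States and spectral tails}
Let $\cD_d$ be the set of $d\times d$ density matrices. We write $\|\cdot\|_\op$, $\|\cdot\|_\F$, and $\|\cdot\|_\trn$ for the operator, Frobenius, and trace norms, and $\langle A,A'\rangle=\tr(A^*A')$. Vector norms are Euclidean, and eigenvalues $\lambda_j$ are listed in decreasing order. The loss is $\|\hrho-\rho\|_\trn$, which never exceeds $2$ on $\cD_d$. For $\alpha>1$ and $L\geq1$, set
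\[
 \tau_s(\rho)=\sum_{j>s}\lambda_j(\rho),\qquad
 \cC_{\alpha,d}(L)=\{\rho\in\cD_d:\tau_s(\rho)\leq Ls^{1-\alpha}\text{ for }1\leq s\leq d\}.
\]

\subsection{The periodic ensemble and its observation law}
Fix an even divisor $k$ of $n$, and put
\[
 m=n/k,\qquad q=2^{k/2},\qquad Q=q^2,\qquad d=Q^m.
\]
Arrange the qubits in a ring and divide them into consecutive blocks $A_0,\ldots,A_{m-1}$ of size $k$. The shifted block $A'_j$ consists of the second half of $A_j$ and the first half of $A_{j+1}$, with indices modulo $m$. The periodic ensemble of \cite{ChoKim} is the law of $U=U_2U_1$, where $U_1$ has a uniform Clifford gate on each $A'_j$, $U_2$ has one on each $A_j$, and all $2m$ gates are independent. Our block size condition is
\begin{equation}
 n\leq k2^{k/2},\qquad\text{equivalently}\quad m\leq q.
 \label{eq:block}
\end{equation}
It follows from the condition $(92/\ln2)\,n\leq k2^{k/2}$ of \cite{Zhao}.

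Each copy of $\rho$ receives a fresh circuit $U$ and is measured in the computational basis. Outcome $b$ has probability $\tr(\rho B_{U,b})$, where $B_{U,b}=U^*|b\rangle\langle b|U$. We work with the vector
\[
 X=\sqrt d\,U^*|b\rangle,\qquad XX^*=dB_{U,b},\qquad \|X\|^2=d.
\]
The \emph{reference law} $\nu$ is the law of $X$ when $b$ is instead uniform and independent of $U$. It satisfies $\E_\nu XX^*=I$. The observed vectors $X_1,\ldots,X_T$ are independent with the \emph{Born law}
\begin{equation}
 \Prob_\rho(\mathrm dX)=(X^*\rho X)\,\nu(\mathrm dX),
 \label{eq:born}
\end{equation}
and $B_t=X_tX_t^*/d$ are the recorded projectors.

\subsection{Minimax risks}
A randomized nonadaptive single copy design first draws a seed whose law does not depend on $\rho$. The seed measurably determines $T$ POVMs, one for each copy. Seeds and outcomes take values in standard Borel spaces. An estimator is a Markov kernel from the seed and outcomes to $\cD_d$. For $\cC\subseteq\cD_d$, let
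\[
 \mathfrak R_T(\cC)=\inf_{\text{design, estimator}}\ \sup_{\rho\in\cC}\E_\rho\|\hrho-\rho\|_\trn.
\]
Define $\mathfrak R_T^{\rm per}(\cC)$ in the same way, with the periodic design fixed and the estimator based on $B_1,\ldots,B_T$.

\section{Estimators and Main Results}
\label{sec:main}

\subsection{The OMD and weighted PLS fits}
Throughout, $\eta=\sqrt{d/T}$. The measurement channel, its calibrated version, and the mean score are
\[
 \cM(A)=\E_U\sum_b\tr(AB_{U,b})B_{U,b},\qquad
 \cL(A)=(d+1)\cM(A)-\tr(A)I,\qquad
 \overline Y_T=\frac{d+1}T\sum_{t=1}^TB_t-I.
\]
Thus $\E_\rho\overline Y_T=\cL(\rho)$. Following \cite{Zhao}, call $\hrho\in\cD_d$ an \emph{operator norm minimum distance (OMD) fit} if
\begin{equation}
 \|\overline Y_T-\cL(\hrho)\|_\op\leq\min_{\sigma\in\cD_d}\|\overline Y_T-\cL(\sigma)\|_\op+\eta,
 \label{eq:omd}
\end{equation}
and a \emph{weighted projected least squares (PLS) fit} if
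\begin{equation}
 \max_{\sigma\in\cD_d}\langle\cL(\hrho)-\overline Y_T,\hrho-\sigma\rangle\leq\eta^2.
 \label{eq:mw}
\end{equation}
These tolerances admit every fit allowed in \cite{Zhao}. Both fits exist by compactness; for \eqref{eq:mw}, minimize $\frac12\langle\sigma,\cL(\sigma)\rangle-\langle\overline Y_T,\sigma\rangle$ over $\cD_d$. The record has finitely many possible values, so any selection of a fit is measurable.

\subsection{Statewise oracle inequality}
The first result contains \cite[Theorem~1]{Zhao} and the risk bound of \cite[Proposition~2]{Zhao}.

\begin{theorem}[Statewise oracle inequality]
\label{thm:oracle}
There is a universal constant $C_1$ such that, under \eqref{eq:block}, every OMD or weighted PLS fit satisfies
\[
 \E_\rho\|\hrho-\rho\|_\trn\leq4\tau_s(\rho)+C_1s\sqrt{d/T}
\]
for all $T\geq1$, $\rho\in\cD_d$, and $1\leq s\leq d$.
\end{theorem}
The proof is in Section~\ref{sec:oracle-proof}.

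\subsection{Minimax rate over spectral classes}
With $s_*=(L/\eta)^{1/\alpha}$, define
\begin{equation}
 \Psi=\min\left\{1,\ L^{1/\alpha}\Bigl(\frac dT\Bigr)^{\frac{\alpha-1}{2\alpha}},\ \sqrt{\frac{d^3}T}\right\}
 =\min\{1,\ s_*\eta,\ d\eta\}.
 \label{eq:rate}
\end{equation}
The main theorem is \cite[Theorem~3]{Zhao}, now under \eqref{eq:block}.

\begin{theorem}[Adaptive minimax rate]
\label{thm:main}
Let $d=2^n$ and $T\geq1$, and let $k$ be an even divisor of $n$ satisfying \eqref{eq:block}. Fix any OMD or weighted PLS fit $\hrho$. For all $\alpha>1$ and $L\geq1$,
\[
 2^{-\alpha-6}\,\Psi\leq\mathfrak R_T(\cC_{\alpha,d}(L))
 \leq\mathfrak R_T^{\rm per}(\cC_{\alpha,d}(L))
 \leq\sup_{\rho\in\cC_{\alpha,d}(L)}\E_\rho\|\hrho-\rho\|_\trn\leq C\Psi,
\]
where $C$ is universal.
\end{theorem}
\begin{proof}
Since $k\geq2$, we have $d\geq4$, and the first inequality is Theorem~\ref{thm:lower} below. The next two hold by definition. For the last, the loss bound $2$ suffices when $\Psi=1$. Otherwise $\eta<1$, so $s_*>1$. Take $s=\min\{d,\lceil s_*\rceil\}$, for which $s\eta\leq2\Psi$. Either $s=d$ and $\tau_s(\rho)=0$, or $\tau_s(\rho)\leq Ls_*^{1-\alpha}=s_*\eta\leq s\eta$. Theorem~\ref{thm:oracle} gives the bound with $C=2(4+C_1)$.
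\end{proof}

\section{Statistical Upper Bounds}
\label{sec:upper}
Positivity reduces Theorem~\ref{thm:oracle} to a covariance estimate. We give the reduction first, and then prove the estimate for a general reference law.

\subsection{From Frobenius error to trace loss}
The following is a case of \cite[Lemma~5]{Zhao}.

\begin{lemma}[Trace loss conversion]
\label{lem:convert}
Let $\rho,\sigma\in\cD_d$ and $\Delta=\sigma-\rho$. Suppose $\frac12\|\Delta\|_\F^2\leq\gamma\|\Delta\|_\trn+\kappa$ with $\gamma,\kappa\geq0$. Then, for $1\leq s\leq d$,
\[
 \|\Delta\|_\trn\leq4\tau_s(\rho)+8s\gamma+6\sqrt{s\kappa}.
\]
\end{lemma}
\begin{proof}
Since $-\Delta\preceq\rho$, we have $\lambda_j(-\Delta)\leq\lambda_j(\rho)$. Use this for $j>s$ and Cauchy--Schwarz for $j\leq s$. As $\tr\Delta=0$,
\[
 \|\Delta\|_\trn=2\sum_j\lambda_j(-\Delta)_+\leq2\tau_s(\rho)+2\sqrt s\,\|\Delta\|_\F.
\]
The last term is at most $2\sqrt{2s\gamma\|\Delta\|_\trn}+2\sqrt{2s\kappa}\leq\frac12\|\Delta\|_\trn+4s\gamma+3\sqrt{s\kappa}$. Rearranging proves the claim.
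\end{proof}

\subsection{Covariance control from a third projector moment}
In this subsection, $\nu$ is any law on $\{X\in\C^d:\|X\|^2=d\}$ with $\E_\nu XX^*=I$ and
\begin{equation}
 \E_\nu|u^*X|^6\leq K\quad\text{for every unit vector }u.
 \label{eq:moment}
\end{equation}
Necessarily $K\geq1$. The state $\rho\in\cD_d$ is arbitrary, and $X_1,\ldots,X_T$ are independent with law \eqref{eq:born}.

\begin{proposition}[Covariance bound]
\label{prop:cov}
There is a universal constant $C_0$ such that, for $T\geq d$,
\[
 \E_\rho\Bigl\|\sum_{t=1}^T\bigl(X_tX_t^*-\E_\rho XX^*\bigr)\Bigr\|_\op\leq C_0K\sqrt{dT}.
\]
\end{proposition}

We prove this after two lemmas. For $A\succeq0$, a spectral decomposition and Minkowski's inequality give $\E_\nu(X^*AX)^3\leq K(\tr A)^3$. By H\"older's inequality and \eqref{eq:born},
\begin{equation}
 \E_\nu(X^*\rho X)^2\leq K,\qquad
 \E_\rho\bigl[(X^*AX)(X^*A'X)\bigr]\leq K\tr A\,\tr A'\quad(A,A'\succeq0).
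 \label{eq:holder}
\end{equation}

\begin{lemma}[All but a few observations]
\label{lem:barrier}
Let $\varepsilon_1,\ldots,\varepsilon_T$ be independent uniform signs, independent of the sample. There is a random set $J\subseteq\{1,\ldots,T\}$ such that
\[
 \E|J|\leq\frac{16Kd^2}T,\qquad
 \E\,\lambda_{\max}\Bigl(\sum_{t\notin J}\varepsilon_tX_tX_t^*\Bigr)\leq4K\sqrt{dT}.
\]
\end{lemma}
\begin{proof}
For Hermitian $H$, define
\[
 \Phi(H)=\min_{u>\lambda_{\max}(H)}\bigl\{u+T\tr(uI-H)^{-1}\bigr\}.
\]
Then $\Phi(H)\geq\lambda_{\max}(H)$ and $\Phi(0)=2\sqrt{dT}$. The function of $u$ is strictly convex and diverges at both ends of its domain. At its unique minimizer the derivative vanishes, so the resolvent $R=(uI-H)^{-1}\succ0$ satisfies
\begin{equation}
 T\tr R^2=1,\qquad \tr R\leq\sqrt{d\tr R^2}=\sqrt{d/T}.
 \label{eq:resolvent}
\end{equation}

Start from $H_0=0$. At step $t$, let $u$ and $R$ be the minimizer and resolvent for $H_{t-1}$, and put
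\[
 x=X_t^*RX_t,\qquad y=TX_t^*R^2X_t.
\]
If $x\leq1/2$, set $H_t=H_{t-1}+\varepsilon_tX_tX_t^*$. Otherwise put $t$ in $J$ and set $H_t=H_{t-1}$. Conditional on the earlier steps, \eqref{eq:holder} and \eqref{eq:resolvent} give
\[
 \E[xy]\leq K\sqrt{d/T},\qquad \E y^2\leq K.
\]
By Cauchy--Schwarz, $x^2\leq\|X_t\|^2\|RX_t\|^2=dy/T$. Hence $t\in J$ forces $y>T/(4d)$, which has probability at most $16Kd^2/T^2$. Summing over $t$ bounds $\E|J|$.

If $x\leq1/2$, then $uI-H_t\succ0$ for either sign. Keep the same $u$ and apply the Sherman--Morrison formula:
\[
 \Phi(H_t)-\Phi(H_{t-1})\leq T\tr\bigl[(R^{-1}-\varepsilon_tX_tX_t^*)^{-1}-R\bigr]
 =\frac{\varepsilon_ty}{1-\varepsilon_tx}.
\]
The pair $(x,y)$ is independent of $\varepsilon_t$, and averaging the right side over this sign gives $xy/(1-x^2)\leq2xy$. Each step therefore raises $\E\Phi$ by at most $2K\sqrt{d/T}$. Thus $\E\Phi(H_T)\leq(2+2K)\sqrt{dT}\leq4K\sqrt{dT}$.
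\end{proof}

\begin{lemma}[Any few observations]
\label{lem:subset}
Every random set $J\subseteq\{1,\ldots,T\}$, with arbitrary dependence on the sample, satisfies
\[
 \E\Bigl\|\sum_{t\in J}X_tX_t^*\Bigr\|_\op\leq2d+3000\,(KT)^{2/3}(\E|J|)^{1/3}.
\]
\end{lemma}
\begin{proof}
For $\cI\subseteq\{1,\ldots,T\}$, write $\Lambda_\cI=\|\sum_{i\in\cI}X_iX_i^*\|_\op$. Put
\[
 f_\ell=\max\Bigl\{2d,\ \max_{|\cI|=\ell}\Lambda_\cI\Bigr\},\qquad \delta_\ell=f_\ell-f_{\ell-1}\geq0.
\]
Here $f_0=f_1=2d$. For $2\leq\ell\leq T$, we bound $\delta_\ell$ through the random polynomials
\[
 p_\cI(z)=\prod_{i\in\cI}\Bigl(\Lambda_\cI^{-1/2}\,X_i^*\sum_{j\in\cI\setminus\{i\}}z_jX_j\Bigr),
 \qquad z\in\C^\cI,\quad|\cI|=\ell.
\]

\emph{A large increment makes some polynomial large.}
Suppose $\delta_\ell>0$. Choose $\cI$ of size $\ell$ with $\Lambda:=\Lambda_\cI=f_\ell>2d$, and let $Z$ be the matrix with columns $X_i$, $i\in\cI$. Take a unit vector $a$ with $Z^*Za=\Lambda a$. The unit vector $v=Za/\sqrt\Lambda$ has $X_i^*v=\sqrt\Lambda\,a_i$. Deleting any one index $i$ shows that
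\[
 f_{\ell-1}\geq\sum_{j\in\cI\setminus\{i\}}|X_j^*v|^2=\Lambda-\Lambda|a_i|^2,
 \qquad\text{so}\qquad\Lambda|a_i|^2\geq\delta_\ell.
\]
The $i$th factor of $p_\cI(a)$ equals $(\Lambda-d)a_i/\sqrt\Lambda$. Its modulus is thus at least $\sqrt{\delta_\ell/4}$, and $|p_\cI(a)|^3\geq(\delta_\ell/4)^{3\ell/2}$.

The holomorphic polynomial $p_\cI^3$ is harmonic, so $p_\cI(a)^3$ is its average over the unit ball centered at $a$. That ball lies in $\{\|z\|\leq2\}$, whose volume is $4^\ell$ times as large. Writing $\avg$ for the Lebesgue average, we obtain
\begin{equation}
 (\delta_\ell/4)^{3\ell/2}\leq4^\ell\sum_{|\cI|=\ell}\ \avg_{\|z\|\leq2}|p_\cI(z)|^3.
 \label{eq:increment}
\end{equation}
This also holds when $\delta_\ell=0$.

\emph{Each polynomial is small in expectation.}
Fix a deterministic $\cI$ and a deterministic $z$ with $\|z\|\leq2$. Relabel $\cI$ as $\{1,\ldots,\ell\}$. The sums $\sum_{j<i}z_jX_j$ and $\sum_{j>i}z_jX_j$ each have norm at most $2\sqrt{\Lambda_\cI}$. Let $u_i$ and $v_i$ be their normalizations, with a fixed unit vector used when a sum is zero. Put
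\[
 x_i=|X_i^*u_i|,\qquad y_i=|X_i^*v_i|,\qquad w_i=X_i^*\rho X_i.
\]
The $i$th factor of $p_\cI(z)$ has modulus at most $2(x_i+y_i)$, whose cube is at most $32(x_i^3+y_i^3)$. Pass to independent samples from $\nu$ by \eqref{eq:born}. Applying Cauchy--Schwarz in each factor, and then to the expectation, gives
\begin{align*}
 \E_\rho|p_\cI(z)|^3
 &\leq32^\ell\,\E_\nu\prod_{i=1}^\ell(x_i^3w_i+w_iy_i^3)\\
 &\leq32^\ell\Bigl(\E_\nu\prod_{i=1}^\ell(x_i^6+w_i^2)\Bigr)^{1/2}
 \Bigl(\E_\nu\prod_{i=1}^\ell(w_i^2+y_i^6)\Bigr)^{1/2}.
\end{align*}
The factor $x_i^6+w_i^2$ depends only on $X_1,\ldots,X_i$. Given $X_1,\ldots,X_{i-1}$, its mean is at most $2K$ by \eqref{eq:moment} and \eqref{eq:holder}. Integrating in the order $X_\ell,\ldots,X_1$ bounds the first expectation by $(2K)^\ell$. The opposite order does the same for the second. Hence
\begin{equation}
 \E_\rho|p_\cI(z)|^3\leq(64K)^\ell.
 \label{eq:polynomial}
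\end{equation}

\emph{Summing the increments.}
Combine \eqref{eq:increment}, \eqref{eq:polynomial}, and $\binom T\ell\leq(eT/\ell)^\ell$. Since $3\ell/2\geq2$,
\[
 (\E\delta_\ell^2)^{1/2}\leq\bigl(\E\delta_\ell^{3\ell/2}\bigr)^{2/(3\ell)}
 \leq4(256eKT/\ell)^{2/3}\leq315\,(KT/\ell)^{2/3}.
\]
Now $\Lambda_J\leq2d+\sum_{\ell\geq2}\delta_\ell\mathbf1\{|J|\geq\ell\}$. With $\mu=\E|J|$, Cauchy--Schwarz and Markov's inequality give
\[
 \E\Lambda_J\leq2d+315\,(KT)^{2/3}\sum_{\ell\geq1}\ell^{-2/3}\min\{1,\sqrt{\mu/\ell}\}.
\]
The summand decreases in $\ell$, so the sum is at most the corresponding integral over $(0,\infty)$, which equals $9\mu^{1/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
The centered sum $S$ in the statement is traceless, so $\|S\|_\op\leq\lambda_{\max}(S)+\lambda_{\max}(-S)$. Let $(X'_t)$ be an independent copy of the sample. Since $\lambda_{\max}$ is convex and subadditive, symmetrization gives
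\[
 \E\lambda_{\max}(\pm S)
 \leq\E\lambda_{\max}\Bigl(\sum_t\varepsilon_t\bigl(X_tX_t^*-X'_t{X'_t}^*\bigr)\Bigr)
 \leq2\,\E\lambda_{\max}\Bigl(\sum_t\varepsilon_tX_tX_t^*\Bigr).
\]
Split the last sum using the set $J$ of Lemma~\ref{lem:barrier}. The part over $J$ is at most $\sum_{t\in J}X_tX_t^*$ in the semidefinite order, and Lemma~\ref{lem:subset} applies to it. Therefore
\[
 \tfrac14\E\|S\|_\op\leq4K\sqrt{dT}+2d+3000\cdot16^{1/3}K\,T^{1/3}d^{2/3}.
\]
For $T\geq d$, both $d$ and $T^{1/3}d^{2/3}$ are at most $\sqrt{dT}$.
\end{proof}

\subsection{From the fitting conditions to the oracle}
\label{sec:oracle-proof}
\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
For $T<d$, any $C_1\geq2$ works, so assume $T\geq d$. Put $\Delta=\hrho-\rho$ and
\[
 N=\|\overline Y_T-\cL(\rho)\|_\op=\frac{d+1}{dT}\Bigl\|\sum_t\bigl(X_tX_t^*-\E_\rho XX^*\bigr)\Bigr\|_\op.
\]
Lemma~\ref{lem:third} below verifies \eqref{eq:moment} with a universal $K$, so $\E N\leq2C_0K\eta$ by Proposition~\ref{prop:cov}. Lemma~\ref{lem:curvature} gives $\frac12\|\Delta\|_\F^2\leq\langle\Delta,\cL(\Delta)\rangle$.

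Take $\sigma=\rho$ in the fitting condition. For OMD, \eqref{eq:omd} gives $\|\cL(\Delta)\|_\op\leq2N+\eta$, and hence $\langle\Delta,\cL(\Delta)\rangle\leq(2N+\eta)\|\Delta\|_\trn$. For weighted PLS, \eqref{eq:mw} gives $\langle\Delta,\cL(\Delta)\rangle\leq N\|\Delta\|_\trn+\eta^2$. In both cases Lemma~\ref{lem:convert} yields
\[
 \|\Delta\|_\trn\leq4\tau_s(\rho)+16sN+8s\eta.
\]
Taking expectations proves the theorem with $C_1=32C_0K+8$.
\end{proof}

\section{Periodic Circuit Estimates}
\label{sec:circuit}
Two facts about the circuit remain to be proved. Both rest on the theorem of Webb and Zhu that the multiqubit Clifford group is a unitary $3$-design \cite{Webb,Zhu}. It says that, for a uniform $k$ qubit Clifford gate $W$ and $t\leq3$, the map
\[
 \cT_t(A)=\E\,(W^*)^{\otimes t}AW^{\otimes t}
\]
is the same as for a Haar random unitary on $\C^Q$. By the standard Haar formulas \cite{Mele}, $\cT_t$ is then the orthogonal projection onto the span of the operators $V_Q(\pi)$, $\pi\in\Sym_t$, that permute the $t$ copies of $\C^Q$. For a unit vector $v$,
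\begin{equation}
 \cT_t\bigl((vv^*)^{\otimes t}\bigr)=\frac1{Q(Q+1)\cdots(Q+t-1)}\sum_{\pi\in\Sym_t}V_Q(\pi).
 \label{eq:haar}
\end{equation}

\subsection{Third moment of projectors}
A bound of the following kind can also be deduced from the gluing theorem of \cite{SHH}. We prove it directly, by a three copy form of the ring summation in \cite[Theorem~9]{Zhao}. Diagonal dominance removes the need to invert a Gram matrix.

\begin{lemma}[Uniform third projector moment]
\label{lem:third}
The periodic reference law satisfies \eqref{eq:moment} with $K=6e^{11m/q}$. In particular, $K=6e^{11}$ is valid under \eqref{eq:block}.
\end{lemma}
\begin{proof}
For $D\in\{q,Q\}$, define the $6\times6$ matrix
\[
 G_D(\xi,\pi)=D^{-3}\langle V_D(\xi),V_D(\pi)\rangle=D^{\,\mathrm{cyc}(\xi^{-1}\pi)-3},\qquad\xi,\pi\in\Sym_3,
\]
where $\mathrm{cyc}$ counts cycles. It is symmetric, with positive entries and unit diagonal. The off diagonal entries in each row sum to $\theta_D=3/D+2/D^2$. As $Q\geq4$, we have $\theta_Q<1$.

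Fix $b$ and average $(XX^*)^{\otimes3}$, where $X=\sqrt d\,U_1^*U_2^*|b\rangle$. By \eqref{eq:haar}, averaging $U_2$ produces a sum of terms with one permutation $\pi_j$ on each block $A_j$. A permutation of copies factors over the two halves of a block, so the shifted block $A'_j$ carries $V_q(\pi_j)\otimes V_q(\pi_{j+1})$. Averaging $U_1$ gives
\begin{equation}
 \E_\nu(XX^*)^{\otimes3}=\Bigl(\frac{Q^2}{(Q+1)(Q+2)}\Bigr)^m
 \sum_{\pi_0,\ldots,\pi_{m-1}}\ \bigotimes_{j=0}^{m-1}\cT_3\bigl(V_q(\pi_j)\otimes V_q(\pi_{j+1})\bigr),
 \label{eq:ring}
\end{equation}
where $\pi_m=\pi_0$. This includes the case $m=1$.

Write $\cT_3(V_q(\pi)\otimes V_q(\pi'))=\sum_\zeta c_\zeta V_Q(\zeta)$. The projection $\cT_3$ preserves inner products with each $V_Q(\xi)=V_q(\xi)\otimes V_q(\xi)$, so
\[
 (G_Qc)_\xi=G_q(\xi,\pi)G_q(\xi,\pi').
\]
The operators $V_Q(\zeta)$ are unitary, and $\|G_Qc\|_1\geq(1-\theta_Q)\|c\|_1$. It follows that
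\[
 \bigl\|\cT_3\bigl(V_q(\pi)\otimes V_q(\pi')\bigr)\bigr\|_\op\leq\|c\|_1\leq\frac{(G_q^2)(\pi,\pi')}{1-\theta_Q}.
\]
Insert this in \eqref{eq:ring}, whose prefactor is at most one. The sum around the ring is a trace, and the eigenvalues of $G_q$ have modulus at most its row sum. For every unit vector $u$,
\[
 \E_\nu|u^*X|^6\leq\bigl\|\E_\nu(XX^*)^{\otimes3}\bigr\|_\op
 \leq\frac{\tr G_q^{2m}}{(1-\theta_Q)^m}\leq6\,\frac{(1+\theta_q)^{2m}}{(1-\theta_Q)^m}.
\]
Finally, $1+\theta_q=(1+1/q)(1+2/q)\leq e^{3/q}$. Also $1-\theta_Q\geq e^{-5/q}$, since the left side is $1/8$ for $q=2$ and is at least $1-1/q$ for $q\geq4$.
\end{proof}

\subsection{Curvature}
The next bound is the known lower estimate for the channel eigenvalues \cite{ChoKim,Zhao}.

\begin{lemma}[Curvature]
\label{lem:curvature}
Under \eqref{eq:block}, every traceless Hermitian $H$ satisfies $\langle H,\cL(H)\rangle\geq\frac12\|H\|_\F^2$.
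\end{lemma}
\begin{proof}
Let $\cM_2$ be the measurement channel of the layer $U_2$ alone. By \eqref{eq:haar} with $t=2$, it is the tensor product of $m$ copies of $A\mapsto(A+\tr(A)I)/(Q+1)$. This map is self adjoint with eigenvalues $1$ and $1/(Q+1)$. Conditioning on $U_1$ gives
\[
 \langle H,\cM(H)\rangle=\E\langle U_1HU_1^*,\cM_2(U_1HU_1^*)\rangle\geq(Q+1)^{-m}\|H\|_\F^2.
\]
Now $\cL(H)=(d+1)\cM(H)$, and $(d+1)(Q+1)^{-m}\geq e^{-m/Q}\geq e^{-1/q}>1/2$.
\end{proof}

\section{Lower Bound for Nonadaptive Designs}
\label{sec:lower}
The circuit plays no role here, and $d$ need not be a power of two.

\begin{theorem}[Spectral class lower bound]
\label{thm:lower}
For all $d\geq4$, $T\geq1$, $\alpha>1$, and $L\geq1$, we have $\mathfrak R_T(\cC_{\alpha,d}(L))\geq2^{-\alpha-6}\,\Psi$.
\end{theorem}
We bound the average risk under an explicit prior and then choose its two parameters.

\subsection{The prior}
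Fix an integer $1\leq r\leq d/4$ and a weight $0<\beta\leq1/2$. Independently draw a Haar random rank two projector $\Pi$ and uniform unit vectors $\phi_1,\ldots,\phi_r\in\C^d$. Set
\begin{equation}
 \sigma=\frac1r\sum_{j=1}^r\phi_j\phi_j^*,\qquad
 \rho=\frac{1-\beta}2\,\Pi+\beta\sigma,\qquad
 \rho_0=\frac{1-\beta}2\,\Pi+\frac\beta d\,I.
 \label{eq:prior}
\end{equation}
The unknown state is $\rho$. The comparison state $\rho_0$ carries no information about $\sigma$. As in \cite{Zhao}, the component $\Pi$ adds noise that a measurement chosen in advance cannot avoid. Here $\Pi$ and $\sigma$ are independent instead of orthogonal, so their averages separate.

We need three integrals over a uniform unit vector $\phi$. If $P$ is a projector of rank $r$, then $\|P\phi\|^2$ has law $\operatorname{Beta}(r,d-r)$. Its $j$th moment is at most $r(r+1)\cdots(r+j-1)/d^j$, so
\begin{equation}
 \E e^{d\|P\phi\|^2/2}\leq\sum_{j\geq0}\binom{r+j-1}j2^{-j}=2^r.
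 \label{eq:mgf}
\end{equation}
For a fixed unit vector $v$, the variable $v^*\Pi v$ has law $\operatorname{Beta}(2,d-2)$, and its reciprocal has mean $d-1$. Convexity of the reciprocal and the Haar second moment formula give, for every $F\in\cD_d$,
\begin{equation}
 \E\frac1{\tr(F\Pi)}\leq d,\qquad
 \operatorname{Var}(\phi^*F\phi)=\frac{1+\tr F^2}{d(d+1)}-\frac1{d^2}\leq\frac1{d^2}.
 \label{eq:sphere}
\end{equation}

\subsection{Information and average risk}
\begin{lemma}[Average risk]
\label{lem:bayes}
If also $\beta\leq r\eta/8$, then every randomized nonadaptive single copy design and every estimator satisfy $\E\|\hrho-\rho\|_\trn\geq\beta/2$, where $\rho$ is drawn from \eqref{eq:prior}.
\end{lemma}
\begin{proof}
The seed is independent of the prior, so it is enough to prove the bound for each fixed seed. Let $\Prob$ be the joint law of $\Pi$, $\sigma$, the outcomes, and $\hrho$. Let $\Prob_0$ be their joint law when the outcomes are generated from $\rho_0$ instead, with the same estimator.

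\emph{The two laws are close.}
Take one of the POVMs, $M$, and let $\mu=\tr M$, a measure of total mass $d$. The Radon--Nikodym theorem gives $M(\mathrm dz)=F(z)\mu(\mathrm dz)$ with $F(z)\in\cD_d$ almost everywhere. Given $(\Pi,\sigma)$, the two outcome densities are $p=\tr(F\rho)$ and $p_0=\tr(F\rho_0)>0$. They satisfy
\[
 p-p_0=\beta\bigl(\tr(F\sigma)-1/d\bigr),\qquad p_0\geq\tr(F\Pi)/4.
\]
Relative entropy is at most chi square divergence. Independence and \eqref{eq:sphere} therefore give
\[
 \E\KL(p\|p_0)\leq\int\E\frac{(p-p_0)^2}{p_0}\,\mathrm d\mu
 \leq\int\frac{\beta^2}{rd^2}\cdot4d\;\mathrm d\mu=\frac{4\beta^2}r.
\]
Under both laws the outcomes are independent given $(\Pi,\sigma)$. Hence $\KL(\Prob\|\Prob_0)\leq4T\beta^2/r$.

\emph{Accuracy is rare under $\Prob_0$.}
Put
\[
 \widehat\sigma=\frac1\beta\Bigl(\hrho-\frac{1-\beta}2\,\Pi\Bigr),\qquad
 h=1-\|\widehat\sigma-\sigma\|_\trn=1-\frac{\|\hrho-\rho\|_\trn}\beta.
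\]
Under $\Prob_0$, the Hermitian matrix $\widehat\sigma$ is independent of $\sigma$. Fix its value, and let $\widehat P$ project onto $r$ leading eigenvectors. Let $P$ be a rank $r$ projector whose range contains that of $\sigma$. Since $\tr(P\widehat\sigma)\leq\tr(\widehat P\widehat\sigma)$ and $\|P-\widehat P\|_\op\leq1$,
\[
 1-\tr(\widehat P\sigma)=\tr[(P-\widehat P)\sigma]\leq\tr[(P-\widehat P)(\sigma-\widehat\sigma)]\leq\|\sigma-\widehat\sigma\|_\trn.
\]
Thus $rh\leq\sum_j\|\widehat P\phi_j\|^2$, and \eqref{eq:mgf} gives $\E_{\Prob_0}e^{drh/2}\leq2^{r^2}$.

\emph{Changing measure.}
For bounded $g$, Jensen's inequality gives the entropy inequality $\E_\Prob\,g\leq\KL(\Prob\|\Prob_0)+\ln\E_{\Prob_0}e^g$. Taking $g=drh/2$ yields
\[
 \E_\Prob\,h\leq\frac{8T\beta^2}{dr^2}+\frac{2r\ln2}d\leq\frac18+\frac{\ln2}2<\frac12.\qedhere
\]
\end{proof}

\subsection{From the prior to the minimax rate}
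\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With $s_*$ and $\Psi$ as in \eqref{eq:rate}, choose
\[
 r=\max\bigl\{1,\lfloor\min\{s_*,d\}/4\rfloor\bigr\},\qquad\beta=2^{1-\alpha}\Psi/64.
\]
Then $\min\{s_*,d\}/8\leq r\leq d/4$. In particular $\beta\leq\min\{1/2,r\eta/8\}$, so Lemma~\ref{lem:bayes} applies.

It remains to check that the prior is supported on $\cC_{\alpha,d}(L)$. We have $Lr^{1-\alpha}\geq\Psi$: either $r=1$ and $L\geq1$, or $r\leq s_*$ and $Lr^{1-\alpha}\geq s_*\eta$. Hence $\beta\leq L(2r)^{1-\alpha}$. For $2\leq s\leq r+1$,
\[
 \tau_s(\rho)\leq1-\tr(\Pi\rho)\leq\beta\leq Ls^{1-\alpha}.
\]
Also $\tau_1(\rho)\leq1\leq L$, and $\tau_s(\rho)=0$ for $s\geq r+2$ because $\rho$ has rank at most $r+2$. The worst case risk is at least the average risk, which is at least $\beta/2=2^{-\alpha-6}\Psi$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
The minimax theorem of \cite{Zhao} depends on the circuit only through its second and third projector moments.

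\paragraph{Other measurements}
Section~\ref{sec:upper} uses only \eqref{eq:moment} and the conclusion of Lemma~\ref{lem:curvature}. For the POVM of any complex projective $3$-design, $K=6$ is valid and $\cL$ is the identity. The Frobenius projection of $\overline Y_T$ onto $\cD_d$ then satisfies \eqref{eq:mw}. Thus the ordinary PLS estimator of \cite{Guta} obeys the bound of Theorem~\ref{thm:oracle} for all such POVMs.

\paragraph{Results not revisited}
The fourth projector moment bound \cite[Theorem~9]{Zhao} is of independent interest; our argument bypasses it and does not reprove it. We also leave aside the algorithms of that paper and its separate corollary on rank classes. We have not tried to optimize the constants.

\end{document}
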